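# EXACT RADII FOR THE SECANT METHOD UNDER HÖLDER CONTINUOUS DIVIDED DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Wu, and then Argyros, found balls around a simple zero in which the secant iterates stay and converge. The hypotheses are a Hölder condition with constant $\ell$ and a center-Hölder condition with constant $\ell_0$ on the divided difference. For every exponent $p\in(0,1]$ and all $0<\ell_0\le\ell$, we find the largest radius for which this conclusion holds in all real Banach spaces. The radius of Ren and Wu (the case $\ell_0=\ell$) is best possible, while that of Argyros is not when $\ell_0<\ell$. The extremal examples use the freedom in choosing the divided difference, and exist in every space that is not uniformly non-square. If the iterates may leave the ball, the radius valid in all spaces can be enlarged further, except exactly when $p=1$ and $\ell_0=\ell$. In that case we also determine the radius of convergence on the real line, which is $0.388\ldots/\ell$.

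*Key words and phrases.* Secant method, Banach space, optimal radius, Hölder continuity, divided difference, uniformly non-square space.

## 1. Introduction

Let $X,Y$ be real Banach spaces, and let $F:D\to Y$ be Fréchet differentiable on an open convex set $D\subseteq X$. Let $x^*$ be a solution of

$$F(x)=0 \tag{1}$$

with $F'(x^*)^{-1}\in L(Y,X)$. We ask how far from $x^*$ one may start the secant method

$$x_{n+1}=x_n-[x_{n-1},x_n;F]^{-1}F(x_n),\qquad n\ge0,\quad x_{-1}\ne x_0. \tag{2}$$

The divided differences $[x,y;F]\in L(X,Y)$, given for $x\neq y$, are any operators with

$$[x,y;F](x-y)=F(x)-F(y). \tag{3}$$

The method stops if it reaches a zero. It fails if an iterate leaves $D$ or a required inverse does not exist.

Fix $p\in(0,1]$ and $0<\ell_0\le\ell$, and write $U(x,r)$ for an open ball. We call a problem *admissible* if, for all $x\ne y$ and $z$ in $D$,

$$\|F'(x^*)^{-1}([x,y;F]-F'(z))\|\le\ell(\|x-z\|^p+\|y-z\|^p), \tag{4}$$

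$$\|F'(x^*)^{-1}([x,y;F]-F'(x^*))\|\le\ell_0(\|x-x^*\|^p+\|y-x^*\|^p), \tag{5}$$

and if

$$U(x^*,\ell_0^{-1/p})\subseteq D. \tag{6}$$

These are the hypotheses of Argyros [1]. He showed that iterates started in $U(x^*,r_A)$ stay there and converge to $x^*$, where

$$r_A=\Big(2\ell_0+\frac{2^{1+p}\ell}{1+p}\Big)^{-1/p}. \tag{7}$$

The case $\ell_0=\ell$, in which (5) follows from (4), is due to Ren and Wu [5]. Their radius was also enlarged in [2]. These results are sufficient conditions, and we know of no published matching examples. For Newton's method with a Lipschitz derivative, such an example was given by Traub and Woźniakowski [6].

Two radii have to be distinguished. The *radius of convergence* $r_c(X)$ is the supremum of all $r\le\ell_0^{-1/p}$ such that (2) is well defined and converges to $x^*$ for every admissible problem on $X$ and all starting points in $U(x^*,r)$. The *radius of invariance* $r_i(X)$ is defined in the same way, with the added requirement that the iterates stay in $U(x^*,r)$. Thus $r_A\le r_i(X)\le r_c(X)$.

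For $t\in[0,1]$ put

$$m_0(t)=\ell_0\big(2+(1+p)t^p\big),\qquad m(t)=\ell\big((1-t)^p+(1+t)^p\big), \tag{8}$$

and define

$$K=2\ell_0+\int_0^1\min\{m_0(t),m(t)\}\,dt,\qquad \rho=K^{-1/p}. \tag{9}$$

Replacing the minimum by $m(t)$ gives (7). We prove the following.

(a) $r_i(X)\ge\rho$ in every space. Equality holds if $X$ is not uniformly non-square, for example if $X=C[0,1]$, or if $X=\mathbb R^d$ with $d\ge2$ and the maximum norm. When $2^p\ell<(3+p)\ell_0$, equality holds only in spaces that are not uniformly non-square (Theorems 1 and 3).

(b) $\inf_X r_c(X)=\rho$ if and only if $p=1$ and $\ell_0=\ell$ (Theorem 4).

(c) If $p=1$ and $\ell_0=\ell$, then $r_c(\mathbb R)=\kappa/\ell$, where $\kappa=0.388\ldots$ is the threshold of an explicit recursion (Theorem 5). For comparison, $\rho=0.25/\ell$ in this case.

## 2. Local convergence analysis of method (2)

The function $m_0$ is strictly increasing, $m$ is nonincreasing, and $m_0(0)\le m(0)$. Let $\tau$ be the largest $t\in[0,1]$ with $m_0(t)\le m(t)$. Then $\tau=0$ exactly when $\ell_0=\ell$, and $\tau<1$ exactly when $2^p\ell<(3+p)\ell_0$. Set

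$$\omega(a,b)=\ell_0\tau\,(a^p+b^p+\tau^pb^p)+\ell\int_\tau^1\big[(a+tb)^p+(1-t)^pb^p\big]dt,$$

$$\Phi(a,b)=\frac{b\,\omega(a,b)}{1-\ell_0(a^p+b^p)} .$$

We have $\omega(1,1)=K-2\ell_0$, so that $\omega(\rho,\rho)=1-2\ell_0\rho^p>0$. The function $\Phi$ is continuous and nondecreasing in each variable wherever its denominator is positive. Moreover,

$$\Phi(\rho,\rho)=\rho,\qquad \Phi<\rho\ \text{ on the rest of }[0,\rho]^2. \tag{10}$$

Throughout, $e_n=\|x_n-x^*\|$.

**Theorem 1.** *Assume* (4), (5) *and $U(x^*,\rho)\subseteq D$. If $x_{-1},x_0\in U(x^*,\rho)$, then the iterates* (2) *are well defined, stay in $U(x^*,\rho)$ and converge to $x^*$. With $\theta=\max(e_{-1},e_0)/\rho$, they satisfy*

$$e_{n+1}\le\Phi(e_{n-1},e_n),\qquad e_n\le\rho\,\theta^{s_n}, \tag{11}$$

*where $s_{-1}=s_0=1$ and $s_{n+1}=s_n+ps_{n-1}$.*

*Proof.* Here and in all later proofs, we move $x^*$ to $0$ and multiply $F$ by $F'(x^*)^{-1}$. Thus $F=I+G$, with $G(0)=0$ and $G'(0)=0$. Conditions (3) and (5) give the first of the bounds

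$$\|G(w)\|\le\ell_0\|w\|^{1+p},\qquad \|G'(w)-G'(w')\|\le2\ell\|w-w'\|^p. \tag{12}$$

For the second, apply (4) with $z=w$ and with $z=w'$, and let $x,y\to w$. In particular, $0$ is the only zero of $F$ of norm less than $\ell_0^{-1/p}$.

Write $y=x_{n-1}$, $x=x_n$ and $A=[y,x;F]-I$. By (5), $\|A\|\le\ell_0(\|x\|^p+\|y\|^p)$. If this bound is less than $1$, then $z=x_{n+1}$ is defined, and (2) and (3) give

$$(I+A)z=Ax-G(x)=Ay-G(y). \tag{13}$$

We split the segment from $0$ to $x$ at $\tau x$:

$$z=-Az+\tau Ax-G(\tau x)+\int_\tau^1\big(A-G'(tx)\big)x\,dt. \tag{14}$$

The argument of [1], [5] corresponds to splitting at $0$. By (4),

$$\|A-G'(tx)\|\le\ell\big(\|y-tx\|^p+(1-t)^p\|x\|^p\big). \tag{15}$$

We estimate the terms of (14) by (5), (12), (15) and $\|y-tx\|\le\|y\|+t\|x\|$. This gives

$$\|z\|\le\Phi(\|y\|,\|x\|)\qquad\text{whenever }\ell_0(\|x\|^p+\|y\|^p)<1. \tag{16}$$

Since $\omega$ is homogeneous of degree $p$, for $e_{n-1},e_n<\rho$ we obtain

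$$e_{n+1}\le e_n\big(\max(e_{n-1},e_n)/\rho\big)^p .$$

The theorem follows by induction, because $s_n$ is nondecreasing and unbounded. □

We shall need to know when (16) is almost an equality. In the next lemma, the space, the problem and the points depend on a sequence index, which we suppress.

**Lemma 2.** *Consider a sequence of admissible problems with the same $p,\ell_0,\ell$, normalized as above. In each, take a secant step from $y,x$ to $z$, and suppose that $\|x\|,\|y\|,\|z\|\to\rho$. Then $\|x-z\|\to2\rho$ and $\|x+y\|\to2\rho$. If $\tau<1$, then also $\|x-y\|\to2\rho$.*

*Proof.* Apply to (14) a functional $\varphi$ of norm one with $\varphi(z)=\|z\|$. Up to $o(1)$, the four terms on the right are at most $\rho^{1+p}$ times

$$2\ell_0,\qquad 2\ell_0\tau,\qquad \ell_0\tau^{1+p},\qquad \int_\tau^1m(t)\,dt,$$

respectively. These bounds add up to $K\rho^{1+p}=\rho$, so each term converges to its bound. We claim that

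$$-\varphi(Az)\to2\ell_0\rho^{1+p},\qquad \varphi(Ax)\to2\ell_0\rho^{1+p}. \tag{17}$$

Only the second limit, in the case $\tau=0$, needs an argument. The integrand $\varphi((A-G'(tx))x)$ is at most $\rho^{1+p}m(t)+o(1)$, uniformly in $t$, and its integral tends to that of $\rho^{1+p}m$. Hence its mean over any interval $[0,\varepsilon]$ tends to the corresponding mean of $\rho^{1+p}m$. Now let $\varepsilon\to0$, using (12) and $m(0)=2\ell=2\ell_0$. This proves (17).

By (13), the roles of $x$ and $y$ can be exchanged, so $\varphi(Ay)\to2\ell_0\rho^{1+p}$ as well. Since $\|A\|\le2\ell_0\rho^p+o(1)$, evaluating $\varphi\circ A$ at $x-z$ and at $x+y$ proves the first two assertions.

Finally, $\|y-tx\|\le(1-t)\|y\|+t\|x-y\|$. If $\tau<1$, then (15) shows that the integral in (14) can converge to its bound only when $\|x-y\|\to2\rho$. □

## 3. Optimality of the radius

Following James [4], we call $X$ *uniformly non-square* if, for some $\varepsilon>0$, no unit vectors $u,v$ satisfy both $\|u+v\|>2-\varepsilon$ and $\|u-v\|>2-\varepsilon$. Every uniformly convex space has this property. James proved that every Banach space with this property is reflexive.

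If unit vectors $u,v$ do satisfy both inequalities, then norming functionals of $u\pm v$ show that $\|\alpha u+\beta v\|\ge(1-\varepsilon)(|\alpha|+|\beta|)$. So a space that is not uniformly non-square contains, for every $\eta>1$, vectors $u,v$ with

$$\|u\|=\|v\|=\eta,\qquad \|\alpha u+\beta v\|\ge|\alpha|+|\beta|\quad(\alpha,\beta\in\mathbb R). \tag{18}$$

For $q\in X$ and $\sigma\in X^*$, we write $q\otimes\sigma$ for the operator $w\mapsto\sigma(w)q$.

**Theorem 3.** *Suppose that $X$ is not uniformly non-square, and let $r>\rho$. Then there are an admissible problem with $D=X$ and points $x_{-1},x_0\in U(x^*,r)$ for which $x_1$ is undefined or lies outside $U(x^*,r)$. Hence $r_i(X)=\rho$.*

*If $X$ is uniformly non-square and $2^p\ell<(3+p)\ell_0$, then $r_i(X)>\rho$.*

*Proof.* For $s\in\mathbb R$, let $\bar s$ be the nearest point of $[0,1]$, and define

$$k(s)=\min\{m_0(\bar s),m(\bar s)\}-2\ell_0,\qquad h(s)=\int_0^sk(t)\,dt .$$

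Then $k(0)=0$ and $h(1)=K-4\ell_0$. We claim that

$$|k(s)-k(s')|\le(1+p)\ell\,|s-s'|^p,\qquad |k(s)|\le(1+p)\ell_0|s|^p. \tag{19}$$

The function $m_0$ has Hölder constant $(1+p)\ell_0$. The function $m$ has Hölder constant at most $\ell$, because its two terms vary in opposite directions. This gives the first bound. The second follows because, on $[0,1]$, we have $m_0(t)-2\ell_0=(1+p)\ell_0t^p$ and

$$m(t)-2\ell_0\ge\ell_0\big((1-t)^p-1\big)\ge-\ell_0t^p .$$

Take $u,v$ as in (18). By the Hahn–Banach theorem, there is $\sigma\in X^*$ with $\|\sigma\|\le1$ and $\sigma(u)=\sigma(v)=1$. Put $q=u/\eta$, and for $\delta>0$ let

$$G(w)=\delta^{1+p}\,h(\sigma(w)/\delta)\,q,\qquad F=I+G,\qquad x_{-1}=\delta v,\quad x_0=\delta u .$$

Then $G'(w)=\delta^pk(\sigma(w)/\delta)\,q\otimes\sigma$, so $F(0)=0$ and $F'(0)=I$.

For every pair other than $\{x_{-1},x_0\}$, define $[x,y;F]=\int_0^1F'(tx+(1-t)y)\,dt$. These pairs satisfy (3). They satisfy (4) and (5) by (19) and the inequality

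$$\int_0^1\|tx+(1-t)y-z\|^p\,dt\le\frac{\|x-z\|^p+\|y-z\|^p}{1+p}.$$

For the remaining pair, in either order, define the divided difference to be $I+A$, where

$$A=-2\ell_0\delta^p\,q\otimes\sigma .$$

Condition (3) holds because $A(x_0-x_{-1})=0=G(x_0)-G(x_{-1})$. Condition (5) holds because $\|x_0\|=\|x_{-1}\|\ge\delta$.

To check (4) at the point $\delta w$, put $s=\sigma(w)$. Then

$$\|A-G'(\delta w)\|\le\delta^p\big(2\ell_0+k(s)\big)\le\delta^pm(\bar s).$$

The numbers $\alpha=\|u-w\|$ and $\beta=\|v-w\|$ are both at least $1-\bar s$, and their sum is at least $\|u-v\|\ge2$. Decrease them until their sum is $2$, keeping each at least $1-\bar s$. Concavity then shows that

$$\alpha^p+\beta^p\ge(1-\bar s)^p+(1+\bar s)^p=m(\bar s)/\ell .$$

This is (4), so the problem is admissible.

If $2\ell_0\delta^p<\eta$, then (13) gives

$$x_1=-\frac{(K-2\ell_0)\,\delta^{1+p}}{1-2\ell_0\delta^p/\eta}\;q .$$

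Suppose first that $2\ell_0r^p\le1$, and let $\eta\to1$ and $\delta\to r$ with $\delta\eta<r$. Since $Kr^p>1$, the limit of $\|x_1\|$, possibly infinite, exceeds $r$. If instead $2\ell_0r^p>1$, choose $\eta$ close to $1$ and $\delta$ with $2\ell_0\delta^p=\eta$. Then $\delta\eta<r$ and $(I+A)q=0$, so $x_1$ is undefined. Together with Theorem 1, this proves the first part.

Now let $X$ be uniformly non-square and $\tau<1$. We claim that, for some $r>\rho$, every step from two points of $U(0,r)$ lands in $U(0,\rho)$, for all admissible problems on $X$.

Otherwise there is a sequence of steps with $\|x\|,\|y\|\le\rho+o(1)$ and $\|z\|\ge\rho$. By (10) and (16), all three norms tend to $\rho$. Lemma 2 gives $\|x\pm y\|\to2\rho$, which is impossible in $X$.

For such an $r$, starting points in $U(0,r)$ produce $x_1,x_2\in U(0,\rho)$. Theorem 1 now gives $r_i(X)\ge r$. □

Leaving the ball does not by itself prevent convergence. The next theorem shows that, with one exception, the worst step cannot be repeated indefinitely.

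**Theorem 4.** *Let $\mu=\min\{2\ell_0,2^p\ell\}$. If $X$ is not uniformly non-square, then*

$$\rho\le r_c(X)\le(2\mu)^{-1/p}. \tag{20}$$

*If $p=1$ and $\ell_0=\ell$, then $r_c(X)=\rho=1/(4\ell)$ exactly when $X$ is not uniformly non-square. For all other values of the parameters, $\inf_Xr_c(X)>\rho$.*

*Proof.* Take $u,v$ as in (18), and choose $\delta$ with $\mu\delta^p=\eta/2$. Let $F=I$, and let $x_n$ run periodically through

$$\delta u,\quad \delta v,\quad -\delta u,\quad -\delta v .$$

By (18), there are functionals $\sigma_n$, periodic in $n$, with $\|\sigma_n\|\le1$ and $\sigma_n(x_{n-1})=\sigma_n(x_n)=\delta$. Assign to the pair $\{x_{n-1},x_n\}$ the divided difference $I+A_n$, where

$$A_n=-\frac1{2\delta}\,x_{n-1}\otimes\sigma_n ,$$

and assign $I$ to all other pairs. Condition (3) is clear. Conditions (4) and (5) follow from $\|A_n\|\le\mu\delta^p$, $\|x_n\|\ge\delta$ and

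$$\|x_{n-1}-w\|^p+\|x_n-w\|^p\ge\|x_n-x_{n-1}\|^p\ge(2\delta)^p .$$

The only nonzero eigenvalue of the rank-one operator $A_n$ is $-1/2$, so $I+A_n$ is invertible. Since $x_{n+1}=-x_{n-1}$, we have

$$(I+A_n)x_{n+1}=-\tfrac12x_{n-1}=A_nx_n .$$

By (13), this cycle is a run of (2). Letting $\eta\to1$ proves (20). The assertion for $p=1$, $\ell_0=\ell$ follows from (20) and Theorem 3.

Conversely, suppose that $\inf_Xr_c(X)=\rho$. Then there is a sequence of runs with $e_{-1},e_0\le\rho+o(1)$, each of which fails or does not converge to $0$. By (10) and (16), for each fixed $n$ the iterate $x_n$ is defined in all but finitely many runs, and $\limsup e_n\le\rho$.

If $e_n\to c<\rho$ along a subsequence for some $n\ge0$, then along it $\limsup e_{n+1}\le\Phi(\rho,c)<\rho$. Those runs would eventually converge, by Theorem 1. Hence $e_n\to\rho$ for each $n\ge0$, and Lemma 2 gives $\|x_2-x_3\|\to2\rho$.

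Put $A_n=[x_{n-1},x_n;F]-I$. Both of the steps producing $x_2$ and $x_3$ use the value $G(x_1)$. Indeed, by (13),

$$x_2=A_1(x_1-x_2)-G(x_1),\qquad x_3=A_2(x_1-x_3)-G(x_1).$$

Therefore

$$x_2-x_3=(A_1-A_2)x_1-A_1x_2+A_2x_3. \tag{21}$$

Comparing $A_1$ and $A_2$ with $0$ by (5), or with $G'(x_1)$ by (4), gives $\|A_1-A_2\|\le2\mu\rho^p+o(1)$. Thus (21) yields $2\rho\le(2\mu+4\ell_0)\rho^{1+p}$, that is,

$$\int_0^1\min\{m_0(t),m(t)\}\,dt\le\mu .$$

On $(0,1)$ we always have $m_0>\mu$. We also have $m>\mu$ there, unless $p=1$ and $\ell_0=\ell$. So the last inequality forces $p=1$ and $\ell_0=\ell$. □

## 4. The radius of convergence on the real line

In this section $X=Y=\mathbb R$, $p=1$ and $\ell_0=\ell$, and we write $f$ for $F$. The divided difference is now unique, and (4) says exactly that $f'/f'(x^*)$ has Lipschitz constant at most $2\ell$.

Given $a_0>0$ and $0<b_0\le2/5$, consider the recursion

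$$a_{k+1}=\frac{a_kb_k}{1-a_k-b_k},\qquad b_{k+1}=\frac{a_{k+1}b_k(a_{k+1}-b_k)}{a_{k+1}(1-a_{k+1})+b_k(1-b_k)}. \tag{22}$$

Step $k$ is *permitted* if $a_k+b_k+a_kb_k<1$, which is equivalent to $0<a_{k+1}<1$. We stop at a step that is not permitted, or as soon as a permitted step gives $a_{k+1}<1/2$. In the latter case we call $(a_0,b_0)$ *good*. Put

$$\kappa=\sup\{r\in(0,2/5]:(r,r)\text{ is good}\}. \tag{23}$$

**Theorem 5.** *If $p=1$ and $\ell_0=\ell$, then $r_c(\mathbb R)=\kappa/\ell$. Moreover, $0.388\le\kappa<0.389$.*

*Proof.* Normalize so that $x^*=0$, $f'(0)=1$ and $\ell=1$. Then $f(x)=xu(x)$, where $u(x)=\int_0^1f'(tx)\,dt$ is $1$-Lipschitz and $u(0)=1$. The secant point of $x\neq y$ is

$$z=\frac{xy\,(u(x)-u(y))}{xu(x)-yu(y)}=\frac{xys}{u(y)+xs},\qquad s=\frac{u(x)-u(y)}{x-y}\in[-1,1]. \tag{24}$$

If $|x|+|y|<1$, then $u(y)+xs>0$ and

$$|z|\le\frac{|x||y|}{u(y)-|x|}\le\frac{|x||y|}{1-|x|-|y|}. \tag{25}$$

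This gives the classical fact that the method converges once two consecutive iterates have modulus less than $1/3$.

If $x,y\in(-1,1)$ have opposite signs, then again $u(y)+xs>0$, and $z$ lies between $x$ and $y$. In either of these two situations, (24) shows that

$$y>0,\ z>0\quad\Longrightarrow\quad z\le\frac{y|x|}{1-y+|x|}. \tag{26}$$

*A two-step comparison.* Let $a>0$, $0<b\le2/5$ and $a+b+ab<1$, and let $a',b'$ be obtained from $a,b$ by (22). Suppose that $|x_{n-1}|\le a$ and $|x_n|\le b$. We claim that either the method converges to $0$, or

$$a'\ge\tfrac12,\qquad |x_{n+1}|\le a',\qquad |x_{n+2}|\le b'. \tag{27}$$

We may assume that no iterate is $0$ and, by symmetry, that $y=x_n>0$. By (25), $|x_{n+1}|\le a'<1$.

If $x_{n+1}>0$, then (26) gives $x_{n+1}<y/2\le1/5$, and (25) gives $|x_{n+2}|\le1/5$. The method converges.

So let $x_{n+1}=-c<0$, and put $v=u(y)$ and $w=u(-c)$. Then

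$$x_{n+2}=-\frac{yc\,(v-w)}{yv+cw}. \tag{28}$$

Suppose that $x_{n+2}>0$. Then $w>v\ge3/5$, and (26) gives $x_{n+2}\le y/(2-y)\le1/4$. The next iterate lies between $-c$ and $x_{n+2}$. If it is negative, then (24) gives

$$|x_{n+3}|\le x_{n+2}\,\frac{u(x_{n+2})-w}{w}\le\frac14\cdot\frac{5/4-3/5}{3/5}<\frac13 .$$

Whatever the sign of $x_{n+3}$, the method converges.

It remains to treat $x_{n+2}=-d$, where $0<d<c$. Now $v>w\ge1-c$, so (28) gives

$$d\le H(y,c,v):=\frac{v-1+c}{v/c+(1-c)/y}.$$

For $y>0$, $0<c<1$ and $v+c>1$, the function $H$ is increasing in each variable. The first inequality in (25) gives $c(v-a)\le ay$, and hence

$$v\le V(c):=a(1+b/c).$$

There are three cases.

- If $c<1/3$, the method converges, since $d<c$.
- If $1/3\le c<1/2$, then $a<(1-b)/(1+b)$ gives $v\le(1-b)(1+3b)/(1+b)\le11/10$. Hence $d\le H(\frac25,\frac12,\frac{11}{10})=\frac4{23}<\frac15$. By (25), $|x_{n+3}|<1/3$, and the method converges.
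- If $1/2\le c\le a'$, consider $H(b,t,V(t))$ for $t\in[c,a']$. Its denominator decreases. Its numerator is positive and has derivative $1-ab/t^2>0$, because $ab<1/4$. Since $V(a')=1-b$, we get

$$H(y,c,v)\le H(b,c,V(c))\le H(b,a',1-b)=b'. \tag{29}$$

This proves the claim.

*Convergence below $\kappa$.* At every permitted step of (22) we have $b_k\le2/5$. This is clear if $k=0$ or $a_k\ge3/5$. Otherwise (22) gives $b_k\le a_k^2/(4(1-a_k))<2/5$.

The comparison can therefore be iterated. If $(a_0,b_0)$ is good, alternative (27) eventually becomes impossible. So the method converges whenever $|x_{-1}|\le a_0$ and $|x_0|\le b_0$.

Also, a pair that lies coordinatewise below a good pair is good. To see this, suppose that $(\tilde a,\tilde b)\le(a,b)$ and that the step from $(a,b)$ is permitted. Then the step from $(\tilde a,\tilde b)$ is permitted, and $\tilde a'\le a'$. If $\tilde a'\ge1/2$, then (29) applies with $y=\tilde b$, $c=\tilde a'$ and $v=1-\tilde b\le V(c)$, and gives $\tilde b'\le b'$. Induction proves the assertion.

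In particular, $(r,r)$ is good for every $r<\kappa$, and $r_c(\mathbb R)\ge\kappa$.

*The value of $\kappa$.* Recursion (22) gives the following values, rounded to four places.

| $a_0=b_0$ | $a_1$ | $b_1$ | $a_2$ | $b_2$ | $a_3$ |
|---|---|---|---|---|---|
| 0.388 | 0.6721 | 0.1618 | 0.6545 | 0.1442 | 0.4689 |
| 0.389 | 0.6816 | 0.1706 | 0.7874 | 0.2682 | not permitted |

The first pair is good. The second pair, and every pair sufficiently close to it, has $a_2+b_2>1$ and is not good. Hence $0.388\le\kappa<0.389$.

*Failure above $\kappa$.* Let $\kappa<b_0<a_0\le2/5$. Then $(a_0,b_0)$ is not good, since $(b_0,b_0)$ is not. Take

$$f(x)=x-x|x|\quad\text{on }D=(-1,1),$$

which is admissible because $f'$ is $2$-Lipschitz. Start from $x_{-1}=a_0$ and $x_0=b_0$. By (24),

$$x_{2k-1}=(-1)^ka_k,\qquad x_{2k}=(-1)^kb_k$$

as long as the steps are permitted. If all steps are permitted, then $a_k\ge1/2$ for all $k\ge1$, and the method does not converge to $0$. If step $k$ is not permitted, then $x_{2k+1}$ is either undefined or has modulus $a_kb_k/|1-a_k-b_k|\ge1$, and the method fails. Thus $r_c(\mathbb R)\le\kappa$. □

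**Remark 6.** If $\ell_0=\ell$, then $\rho$ is the radius of [5], and Theorem 3 shows that this radius of invariance cannot be enlarged for any $p$. If $\ell_0<\ell$, then $\rho>r_A$. Since $\rho\ge(5\ell_0)^{-1/p}$, the quotient $\rho/r_A$ is unbounded as $\ell/\ell_0\to\infty$. For $p=1$, formula (9) reads

$$\rho=\frac{1}{\ell_0\big(5-\max\{2-\ell/\ell_0,\,0\}^2\big)} . \tag{30}$$

In this case, (20) shows that letting the iterates leave the ball enlarges the radius valid in all spaces by a factor of at most $5/4$. We do not determine $\inf_Xr_c(X)$ exactly, except when $p=1$ and $\ell_0=\ell$.

The exponents in (11) satisfy $s_n\ge(1+p)^{\lfloor(n+1)/2\rfloor}$, so (11) implies the error bound of [1]. They grow at the rate $(1+\sqrt{1+4p})/2$, the familiar order of the secant method under Hölder conditions.

The examples of Section 3 use the freedom that (3)–(5) leave in the choice of the divided difference. They do not exclude larger radii for a particular choice, such as the integral mean of $F'$.

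On the line, put $L=2\ell$. The classical estimate (25) gives the radius $2/(3L)$, while Theorem 5 gives the exact value $2\kappa/L=0.77\ldots/L$. For Newton's method, $2/(3L)$ is exact, and our extremal function is the one used for that method; see [6]. Recursion (22) has the fixed point $\big((3+2\sqrt5)/11,\,(4-\sqrt5)/11\big)$, which corresponds to a secant cycle of period four. Cycles of this period on the line were studied for polynomials in [3].

We close with the example considered in [1].

**Example 7.** Let $f(x)=e^x-1$ on $D=(-1,1)$, with $x^*=0$ and $p=1$. Conditions (4) and (5) hold with $\ell=e/2$ and $\ell_0=(e-1)/2$. Formulas (7) and (30) give

$$r_A=\frac1{2e-1}\approx0.2254,\qquad \rho\approx0.2412 .$$

Since $U(0,1/\ell)\subseteq D$, Theorem 5 also applies, with $\ell_0$ replaced by $\ell$. It guarantees convergence from the ball of radius $2\kappa/e>0.285$.
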